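\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{a4wide}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{dfn}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}

\title{Transductive sparse regression\\with the optimal number of labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\allowdisplaybreaks

\begin{document}

\maketitle

\begin{abstract}
We study sparse regression when a design with $p$ columns is known and the labels of $n\leq p$ of its rows, chosen at random, are revealed. We assume that the entries are bounded by $L$, and that the whole design satisfies the restricted eigenvalue condition, with constant $c$, on the support of an $s$-sparse regression vector. Nothing is assumed on the labeled submatrix. Given a bound on the noise level, we use a logarithmic number of convex programs to build a preliminary estimator for the Transductive LASSO of Alquier and Hebiri. The resulting procedure satisfies a sparsity inequality with probability $1-\eta$ as soon as $n\geq C(L^2s/c)\log(p/\eta)$. The size of the regression vector enters neither this condition nor the error bound, and the noise may be any fixed vector. On some designs, every estimator needs this many labels, up to the numerical constant.

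For orthonormal designs we give a faster procedure. Given bounds on the noise level and on the signal-to-noise ratio $R$, it computes a sparse Fourier transform with the $\ell_\infty/\ell_2$ guarantee, on any abelian group of order $p$, from $O(s\log p)$ samples and in time $O(p\log p\log R)$. To our knowledge, the best previous bound in arbitrary dimension was $O(s\log s\log p)$ samples.
\end{abstract}

\section{Introduction}

In many datasets the covariates are recorded for a large population, while the response is measured on a small part of it. The aim of transductive inference \cite{Vap98,CSZ06} is to predict the missing responses, using the fact that the points at which a prediction is wanted are known. It is then natural to put the assumptions on this population, and to ask how many of its members have to be labeled.

We consider this question for sparse linear regression. Let $Z$ be a deterministic $m\times p$ matrix with rows $z_1,\ldots,z_m$, where $p\geq2$, and let $y\in\R^m$ be the vector of labels. The statistician knows $Z$, and observes $y_i$ for $i$ in a uniformly random subset of $\{1,\ldots,m\}$ of size $n$. We write $X$ and $Y$ for the labeled parts of $Z$ and $y$. The main example is
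\begin{equation}
\label{model}
	y_i=z_i\beta^*+\varepsilon_i,\qquad i=1,\ldots,m,
\end{equation}
where $\beta^*\in\R^p$ has $s$ non-zero coordinates and the $\varepsilon_i$ are i.i.d.\ $\cN(0,\sigma^2)$, independent of the labeled set. Our main theorem allows any fixed vector $y$ that is close to some $Z\beta^*$.

We denote by $\|\cdot\|_\alpha$ the $\ell_\alpha$-norm, by $\|v\|_0$ the number of non-zero coordinates of $v$, and by $v_S$ the restriction of $v$ to a set $S$, extended by zero when needed. A prime denotes the (conjugate) transpose. For vectors of length $m$ we put
$$
\langle f,g\rangle=\frac1m f'g,\qquad \|f\|^2=\langle f,f\rangle .
$$
The letter $C$ stands for a numerical constant, which may change from line to line.

The LASSO \cite{Tib96} and the Dantzig Selector \cite{CT07} satisfy a Sparsity Inequality (SI), that is, a bound of order $\sigma^2s\log(p)/n$ on the squared error, when $X$ satisfies a restricted eigenvalue (RE) condition \cite{BRT09}. Alquier and Hebiri \cite{AH10} introduced transductive versions of both estimators, whose SI needs the RE condition for $Z$ instead of $X$. It also needs a preliminary estimator $\hat y$ such that
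\begin{equation}
\label{conf}
	\left\|\frac1m Z'(\hat y-Z\beta^*)\right\|_\infty\leq \kappa\,\sigma\sqrt{\frac{2\log(p/\eta)}{n}}
\end{equation}
with probability $1-\eta$. They obtain \eqref{conf} when $X$ and $Z$ have the same kernel, and when the two Gram matrices are close. For randomly labeled rows, the second result typically gives $\kappa$ of order $\|\beta^*\|_1/\sigma$. Bellec, Dalalyan, Grappin and Paris \cite{BDGP18} treat bounded random designs, but their remainder term is also governed by the size of the labels rather than by the noise level. The question is therefore whether \eqref{conf} can hold with a constant $\kappa$, under the RE condition on $Z$ alone, when $n$ is of order $s\log p$.

Three known approaches come close. In describing them we treat the RE constant and the bound on the entries as fixed.

The first one transfers the RE condition from $Z$ to $X$. This costs $s\log p$ rows under Gaussian, moment equivalence or small-ball assumptions \cite{RWY10,Oli16,LM17}, which exclude designs such as Fourier matrices. For bounded entries, the known bounds are $s\log(p)\log^3(s\log p)$ \cite{RZ13}, and $s\log^2(s)\log p$ in the orthonormal case \cite{HR16}. A loss is unavoidable for any argument that is uniform in the support. For instance, with $s=\sqrt p$, one needs order $s\log^2p$ random rows of the Walsh--Hadamard matrix just to exclude $s$-sparse vectors from the kernel \cite{BLLMR19}.

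The second approach fixes $\beta^*$ and builds a dual certificate by the golfing scheme of Gross \cite{Gro11}. In this way Cand\`es and Plan \cite{CP11} prove exact recovery on isotropic designs from $s\log(p)\log(1/\eta)$ noiseless labels. Kueng and Gross \cite{KG14} allow an invertible Gram matrix, at the price of its condition number. With noise, the error bounds of \cite{CP11} exceed the SI by a polylogarithmic factor.

The third approach halves the error repeatedly with fresh data \cite{ANW12,JKT23}. It spends order $s\log p$ labels for each halving, so the total grows with the logarithm of the signal-to-noise ratio.

The same question has been studied under another name. When $Z$ is a Fourier matrix and $n$ is of order $s\log p$, the bound \eqref{conf} is the $\ell_\infty/\ell_2$ guarantee for the sparse Fourier transform. Indyk and Kapralov \cite{IK14} obtain it from $O(s\log p)$ samples on grids of fixed dimension, with a constant that is at least exponential in the dimension. In arbitrary dimension, the best bound we know of is $O(s\log s\log p)$, due to Nakos, Song and Wang \cite{NSW19}.

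In this paper we answer the question for all designs with bounded entries, when a bound on the noise level is known.
\begin{itemize}
	\item Assume that $n\leq p$, that the entries of $Z$ are bounded by $L$, and that $Z$ satisfies the RE condition with constant $c$ on the support of $\beta^*$. Then $C(L^2s/c)\log(p/\eta)$ labels give \eqref{conf} with $\kappa$ of order $L$, and hence the SI, whatever the size of $\beta^*$. For misspecified labels they give an oracle inequality with leading constant one.
	\item In the worst case over designs, this number of labels is optimal up to a numerical constant, jointly in $s$, $L^2/c$, $p$ and $\eta$.
	\item For orthonormal designs, and given also a bound on the signal-to-noise ratio, the convex programs can be replaced by a logarithmic number of matrix-vector products. This gives a sparse Fourier transform with $O(s\log p)$ samples in every dimension.
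\end{itemize}
In all these statements the labels are fixed before the labeled set is drawn. By \cite{BLLMR19}, this cannot be avoided at such a sample size.

The estimators are defined in Section~\ref{defs}. Section~\ref{thms} contains the assumptions and the results, and Section~\ref{concl} some concluding remarks. The proofs are collected in Section~\ref{proofs}.

\section{Definition of the estimators}
\label{defs}

\subsection{Definitions}

The inputs are a confidence level $\eta\in(0,1)$, a noise level $\sigma>0$ and a bound $L$ on the entries of $Z$. We set
$$
\ell=\lceil\log(100\,p/\eta)\rceil .
$$
Numerical constants are explicit so that the proofs can be checked. They have not been optimized.

It is convenient to work with independent uniform indices $i_1,\ldots,i_n$, which we call the \emph{draws}. They can be simulated from the labeled set. Put this set in random order. When $k$ distinct rows have been used, repeat one of them, chosen uniformly, with probability $k/m$, and take the next labeled row otherwise. For a vector $f$ of length $m$ and a set $I\subset\{1,\ldots,n\}$ of $N$ draws, we write $f|_I=(f_{i_k})_{k\in I}$. Given a bound $r$ on $\|f\|$, we estimate $Z'f/m$ by the truncated mean
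$$
U_I(f,r)=\frac1N\sum_{k\in I}z_{i_k}'\,f_{i_k}\,\mathbf{1}\left(|f_{i_k}|\leq r\sqrt{N/\ell}\right).
$$

Our first estimator only aims at an error of order $\sigma$. Put
$$
d=\left\lfloor\frac{n}{48\cdot10^6\,\ell}\right\rfloor,\qquad n_0=10^6d\ell,\qquad \gamma=\frac{100\sqrt d}{n_0},
$$
and assume that $d\geq1$. Cut the first $24n_0\leq n/2$ draws into $24\ell$ \emph{blocks} of $10^6d$ draws, and let $I_t$ be the union of the first $t$ blocks. For a real vector $v$ of any length, define the norm
\begin{equation}
\label{norm}
	\|v\|_\circ=\min_u\left\{\sqrt{2/n_0}\,\|v-u\|_2+\gamma\|u\|_1\right\}
	=\max\left\{a'v:\ \|a\|_2\leq\sqrt{2/n_0},\ \|a\|_\infty\leq\gamma\right\}.
\end{equation}
For $16\ell\leq t\leq24\ell$, let
$$
F_t(\beta)=\left\|(y-Z\beta)|_{I_t}\right\|_\circ+\frac{L\|\beta\|_1}{12\sqrt d},
\qquad
\cC_t=\left\{\beta\in\R^p:\ F_t(\beta)\leq\min F_t+26\sigma\right\}.
$$
Thus $F_t$ is the criterion of a square-root LASSO \cite{BCW11} with additional variables for outliers, as in \cite{NT13}. The set $\cC_t$ is convex and compact.

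\begin{dfn}[The pilot estimator]
\label{dfnpilot}
	Start with $t_0=16\ell$ and a minimizer $b$ of $F_{16\ell}$. For $t=16\ell+1,\ldots,24\ell$, compute
	$$
	\tilde b\in\arg\min_{\beta\in\cC_t}\|Z(\beta-b)\|,
	$$
	and replace $(b,t_0)$ by $(\tilde b,t)$ if
	$$
	\|Z(\tilde b-b)\|\geq1300\,\sigma\max\left(1,\frac{\ell}{t-t_0}\right).
	$$
	The pilot estimator $\check\beta$ is the final value of $b$.
\end{dfn}

\begin{dfn}[The preliminary estimator and the Transductive LASSO]
\label{dfntl}
	Let $I$ be the set of the last $n-24n_0$ draws, and put
	$$
	\hat u=\frac1mZ'Z\check\beta+U_I\left(y-Z\check\beta,\,2601\sigma\right),
	\qquad
	\hat y\in\arg\min_{f\in\R^m}\left\|\frac1mZ'f-\hat u\right\|_\infty .
	$$
	With $\lambda=4\cdot10^5L\sigma\sqrt{\ell/n}$, define
	$$
	\hat\beta\in\arg\min_{\beta\in\R^p}\left\{\|\hat y-Z\beta\|^2+2\lambda\|\beta\|_1\right\}.
	$$
\end{dfn}

Up to normalization, $\hat\beta$ is the Transductive LASSO of \cite{AH10} with preliminary estimator $\hat y$. Its computation consists of $O(\ell)$ second-order cone programs of polynomial size. We treat them as solved exactly, with ties broken by a fixed rule. Neither the sparsity nor the RE constant is an input.

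\subsection{A discussion on the pilot estimator}

We will see that $\cC_t$ contains $\beta^*$. We do not bound its diameter by $C\sigma$, but we show that it is thin in any direction chosen independently of the draws. The error of the current iterate is such a direction for the blocks still to come. Projecting on a later set $\cC_t$ therefore removes most of this error. The unlabeled rows provide the metric of the projection.

A large error is cheap to remove: halving an error of size $r$ takes of the order of $1+\ell\sigma/r$ blocks. These costs add up to $O(\ell)$ blocks over all scales. The threshold in Definition~\ref{dfnpilot} makes the procedure wait for the right number of blocks without knowing $r$.

\subsection{A faster procedure for orthonormal designs}

Suppose now that $Z'Z=m\mathbf{I}_p$. Here $Z$ and $y$ may be complex, and the target is the vector of coefficients $\theta=Z'y/m$. The procedure below takes two more inputs, an integer $s$ and a number $R\geq2$. It reserves the first $n_1=\lceil40000L^2s\ell\rceil$ draws as a reference sample. We denote by $X_1$ and $Y_1$ the design and the labels of this sample.

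\begin{dfn}[The thresholding estimator]
\label{dfnfast}
	Put $J=\lceil\log_2R\rceil$ and $\tau_k=2^{J-k}\sigma/\sqrt s$. Start with $b=0$ and $T=\emptyset$. For $k=0,\ldots,J$:
	\begin{enumerate}
		\item Let $v$ be the vector $Y_1-X_1b$ with its $6\ell$ entries of largest modulus set to zero. Put $\hat r=2\|v\|_2/\sqrt{n_1}+17\sigma$.
		\item If $\hat r\leq\tau_k$, put $\tilde\theta=b$. Otherwise let $I$ consist of the next $\lceil144L^2\ell\,\hat r^2/\tau_k^2\rceil$ unused draws, and put $\tilde\theta=b+U_I(y-Zb,\hat r)$.
		\item Add to $T$ every $j$ such that $|\tilde\theta_j|>2\tau_k$. Then replace $b$ by $b+(X_1'v/n_1)_T$.
	\end{enumerate}
	The output is $\hat\theta=\tilde\theta_T$. If the draws run out, the output is $0$.
\end{dfn}

Lowering a threshold by stages, with coefficients estimated from random samples, is the scheme of \cite{NSW19}. The difference lies in Steps 1 and 3. The coefficients already found are refitted on the reference sample, and the number of new draws is proportional to the energy that remains. Each large coefficient then costs $O(L^2\ell)$ draws in total, rather than at every stage.

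\section{Theoretical results}
\label{thms}

\subsection{Assumptions}

We use two assumptions, both about the whole design $Z$.
\begin{description}
	\item[Assumption $B(L)$:] $|Z_{ij}|\leq L$ for all $i$ and $j$.
	\item[Assumption $H(S,c)$:] we have $\|Zh\|^2\geq c\|h_S\|_2^2$ for every $h\in\R^p$ such that $\|h_{S^c}\|_1\leq3\|h_S\|_1$. Here $c>0$ and $S\subset\{1,\ldots,p\}$.
\end{description}
The second one is the assumption $H(\sqrt{n/m}Z,3)$ of \cite{AH10}, that is, the RE condition of \cite{BRT09} for a single support. The matrix $Z'Z$ may be singular, and no upper bound is put on its restricted eigenvalues. Some assumption like $B(L)$ is needed when rows are labeled at random, as the example $Z=\sqrt p\,\mathbf{I}_p$ shows.

\subsection{Main results}

Our main theorem makes no probabilistic assumption on the labels.

\begin{thm}
\label{thmmain}
	There is a numerical constant $C$ such that the following holds. Let $n\leq p$, let $y\in\R^m$ be fixed, and let $\beta^*$ be a vector with support $S$ of size $s\geq1$ such that $\|y-Z\beta^*\|\leq\sigma$. Assume $B(L)$, $H(S,c)$ and
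	\begin{equation}
	\label{size}
		n\geq C\,\frac{L^2s}{c}\log\frac p\eta .
	\end{equation}
	Then, with probability at least $1-\eta$, the three following bounds hold:
	\begin{align}
		\|Z(\check\beta-\beta^*)\|&\leq2600\,\sigma,\label{res1}\\
		\left\|\frac1mZ'(\hat y-y)\right\|_\infty&\leq\frac\lambda4\leq CL\sigma\sqrt{\frac{\log(p/\eta)}n},\label{res2}\\
		\|Z\hat\beta-y\|^2&\leq\|Z\beta^*-y\|^2+C\,\frac{L^2\sigma^2s}{c}\,\frac{\log(p/\eta)}n .\label{res3}
	\end{align}
\end{thm}

The restriction $n\leq p$ is the high dimensional case. When $n>p$, one can add null columns to $Z$, which replaces $p$ by $n$ in the logarithms. In the Gaussian model we obtain \eqref{conf} and the SI.

\begin{cor}
\label{corgauss}
	Consider the model \eqref{model} with $n\leq p$, and let $S$ be the support of $\beta^*$, of size $s\geq1$. Assume $B(L)$, $H(S,c)$ and \eqref{size}, and compute the estimators with $2\sigma$ in place of $\sigma$. With probability at least $1-2\eta$, the bound \eqref{conf} holds with $\kappa=CL$, and
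	$$
	\frac1m\|Z(\hat\beta-\beta^*)\|_2^2\leq C\,\frac{L^2\sigma^2s}c\,\frac{\log(p/\eta)}n,
	\qquad
	\|\hat\beta-\beta^*\|_1\leq C\,\frac{L\sigma s}c\sqrt{\frac{\log(p/\eta)}n}.
	$$
\end{cor}

The proof also gives a result on basis pursuit. Compared with \cite{CP11,KG14}, it only needs the RE condition, and the product $\log(p)\log(1/\eta)$ becomes a sum.

\begin{cor}
\label{corbp}
	Under the assumptions of Theorem~\ref{thmmain}, suppose that $y=Z\beta^*$. With probability at least $1-\eta$, the vector $\beta^*$ is the unique minimizer of $\|\beta\|_1$ subject to $X\beta=Y$.
\end{cor}

The next theorem shows that \eqref{size} cannot be weakened, even without noise and without any constraint on the computation. It is a variant of the classical examples supported on a subgroup \cite{CRT06,CP11}.

\begin{thm}
\label{thmlower}
	Let $2\leq s\leq p$ be powers of two, let $L^2$ be a positive integer, and let $\eta\leq1/8$. There is a design satisfying $B(L)$ and $Z'Z=m\mathbf{I}_p$, hence $H(S,1)$ for every $S$, with the following property. Let $n\leq p$ and $\delta>0$. Suppose that an estimator $\tilde y$ satisfies $\|\tilde y-y\|\leq\delta$ with probability at least $1-\eta$ whenever $y=Z\beta^*$ and $\|\beta^*\|_0\leq s$. Then
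	$$
	n\geq\frac{L^2s}4\log\frac p{16\eta}.
	$$
\end{thm}

Other values of $c$ are obtained by rescaling $Z$, which leaves $L^2/c$ unchanged.

\subsection{Examples: orthonormal and Fourier designs}

We now state the guarantee for the estimator of Definition~\ref{dfnfast}.

\begin{thm}
\label{thmfast}
	Let $Z\in\C^{m\times p}$ satisfy $Z'Z=m\mathbf{I}_p$ and $B(L)$. Let $y\in\C^m$ be fixed, $\theta=Z'y/m$ and $1\leq s\leq p$. Assume that $\|y-Z\beta^*\|\leq\sigma$ for some $\beta^*$ with $\|\beta^*\|_0\leq s$, and that $\|\theta\|_\infty\leq R\sigma/\sqrt s$. If the number of draws satisfies $n\geq CL^2s\log(p/\eta)$, then with probability at least $1-\eta$,
	$$
	\|\hat\theta\|_0\leq2s\qquad\text{and}\qquad\|\hat\theta-\theta\|_\infty\leq\frac{3\sigma}{\sqrt s}.
	$$
	The procedure uses $O(\log R)$ multiplications of a vector by $Z$ or $Z'$, and $O((n+m)\log R)$ other arithmetic operations.
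\end{thm}

Note that $R$ affects the running time but not the number of labels. Let $Z$ be the character table of an abelian group of order $p$, given as a product of cyclic groups. Then $L=1$, and a multiplication by $Z$ or $Z'$ takes $O(p\log p)$ operations. We apply Theorem~\ref{thmfast} with $9s$, $3R$ and $\eta=1/p$, or read all the values if $9s>p$. This gives the following result.

\begin{cor}
\label{corfourier}
	Let $y$ be a complex function on an abelian group of order $p$, with Fourier coefficients $\theta$. Suppose that we are given $s$, $\sigma>0$ and $R\geq2$ such that
	$$
	\min_{\|\beta\|_0\leq s}\|\theta-\beta\|_2\leq\sigma,\qquad\|\theta\|_\infty\leq R\sigma/\sqrt s.
	$$
	From the values of $y$ at $O(s\log p)$ independent uniform points, one can compute in $O(p\log p\log R)$ operations a vector $\hat\theta$ such that, with probability at least $1-1/p$,
	$$
	\|\hat\theta\|_0\leq18s,\qquad\|\hat\theta-\theta\|_\infty\leq\sigma/\sqrt s.
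	$$
	The implied constants do not depend on the group.
\end{cor}

This covers grids of any dimension and the Walsh--Hadamard transform. Stable sparse recovery requires order $s\log(p/s)$ non-adaptive linear measurements of any kind \cite{DIPW10,PW11}. The number of samples is therefore optimal among non-adaptive methods when $s\leq p^{1-\epsilon}$, for any fixed $\epsilon>0$.

\section{Conclusion}
\label{concl}

For a design with bounded entries and randomly labeled rows, the RE condition on the whole design is enough for the Transductive LASSO to satisfy a sparsity inequality, once it is given a suitable preliminary estimator. The number of labels required is, up to a constant, the one already needed in the worst case without noise.

Our procedures take the noise level as an input, and their constants are far too large for practical use. We do not show that the unlabeled rows are indispensable. In particular, we do not know whether the ordinary LASSO satisfies the same bound on $\|Z(\hat\beta-\beta^*)\|$ under \eqref{size}.

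\section{Proofs}
\label{proofs}

\subsection{Auxiliary results}

We use Bernstein's inequality in a Hilbert space, which follows from \cite[Theorem~3.4]{Pin94}. Let $V_1,\ldots,V_N$ be i.i.d.\ random vectors with $\|V_1\|_2\leq K$ and $\E\|V_1\|_2^2\leq\varsigma^2$. For any $x>0$, with probability at least $1-2e^{-x}$,
\begin{equation}
\label{bernstein}
	\left\|\frac1N\sum_{k=1}^NV_k-\E V_1\right\|_2\leq\varsigma\sqrt{\frac{2x}N}+\frac{2Kx}N .
\end{equation}

\begin{lem}
\label{lemtrunc}
	Assume $B(L)$. Let $f$ be a fixed vector with $\|f\|\leq r$, let $I$ be a set of $N$ draws, and put $M=r\sqrt{N/\ell}$.
	\begin{itemize}
		\item[(i)] With probability at least $1-2pe^{-4\ell}$, we have $\|U_I(f,r)-Z'f/m\|_\infty\leq12Lr\sqrt{\ell/N}$.
		\item[(ii)] With probability at least $1-e^{-4\ell}$, at most $6\ell$ entries of $f|_I$ exceed $M$ in modulus, and the squared moduli of the other entries sum to at most $6Nr^2$.
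	\end{itemize}
\end{lem}

\begin{proof}
(i) The bias of each coordinate is at most $Lr^2/M=Lr\sqrt{\ell/N}$. By \eqref{bernstein} with $K=LM$, $\varsigma=Lr$ and $x=4\ell$, its deviation is at most $(\sqrt8+8)Lr\sqrt{\ell/N}$. We conclude by a union bound.

(ii) The sum $W=\sum_{k\in I}\min(|f_{i_k}|^2/M^2,1)$ has independent terms in $[0,1]$, and $\E W\leq\ell$. Hence $\E e^W\leq e^{(e-1)\ell}$, and $W\leq6\ell$ with probability at least $1-e^{-4\ell}$. This implies both claims.
\end{proof}

The next lemma is the dual form of the RE condition.

\begin{lem}
\label{lemdual}
	Assume $H(S,c)$. For every $v\in\R^p$ there is $w(v)\in\R^m$ such that $\|w(v)\|\leq\|v_S\|_2/\sqrt c$ and
	$$
	\left|v_S'h_S-\langle w(v),Zh\rangle\right|\leq\frac13\|v\|_\infty\|h_{S^c}\|_1\qquad\text{for all }h\in\R^p.
	$$
\end{lem}

\begin{proof}
Distinguishing whether or not $\|h_{S^c}\|_1\leq3\|h_S\|_1$, we get for every $h$
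$$
v_S'h_S\leq\frac{\|v_S\|_2}{\sqrt c}\|Zh\|+\frac13\|v\|_\infty\|h_{S^c}\|_1 .
$$
The right-hand side is the support function of the compact convex set
$$
\left\{Z'w/m+u:\ \|w\|\leq\|v_S\|_2/\sqrt c,\ u_S=0,\ \|u\|_\infty\leq\|v\|_\infty/3\right\}.
$$
Therefore $v_S$ belongs to this set.
\end{proof}

The last lemma is the standard analysis of the LASSO with a known Gram matrix \cite{KLT11,AH10,BDGP18}.

\begin{lem}
\label{lemoracle}
	Let $\beta^*$ have support $S$ of size $s$, and assume $H(S,c)$. If $f\in\R^m$ satisfies $\|Z'(\hat y-f)/m\|_\infty\leq\lambda/2$, then
	$$
	\|Z\hat\beta-f\|^2\leq\|Z\beta^*-f\|^2+\frac{9\lambda^2s}{4c}.
	$$
	If moreover $f=Z\beta^*$, then $\|\hat\beta-\beta^*\|_1\leq6\lambda s/c$.
\end{lem}

\begin{proof}
Put $h=\hat\beta-\beta^*$. By the optimality condition, the criterion defining $\hat\beta$ is larger at $\beta^*$ than at $\hat\beta$ by at least $\|Zh\|^2$. Expanding the squares around $f$, we obtain
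\begin{align*}
\|Z\hat\beta-f\|^2+\|Zh\|^2&\leq\|Z\beta^*-f\|^2+2\langle\hat y-f,Zh\rangle+2\lambda\left(\|\beta^*\|_1-\|\hat\beta\|_1\right)\\
&\leq\|Z\beta^*-f\|^2+\lambda\left(3\|h_S\|_1-\|h_{S^c}\|_1\right).
\end{align*}
If the last bracket is negative, the first claim is clear. Otherwise $H(S,c)$ applies to $h$, and $3\lambda\|h_S\|_1\leq3\lambda\sqrt{s/c}\,\|Zh\|\leq\|Zh\|^2+9\lambda^2s/(4c)$. When $f=Z\beta^*$ the bracket cannot be negative, so $\|h\|_1\leq4\|h_S\|_1\leq4\sqrt{s/c}\,\|Zh\|\leq6\lambda s/c$.
\end{proof}

\subsection{Proofs of Theorem \ref{thmmain} and its corollaries}

Replacing $(Z,\beta^*,c)$ by $(Z/L,L\beta^*,c/L^2)$, we may assume that $L=1$. Then $c\leq1$. If the constant in \eqref{size} is large enough, and since $n\leq p$, we have
\begin{equation}
\label{range}
	s\leq s/c\leq d\leq p\leq e^\ell/100 .
\end{equation}

Put $\xi=y-Z\beta^*$. We call a row $i$ \emph{regular} if $|\xi_i|\leq\sigma\sqrt{24n_0/\ell}$. By Markov's inequality, the proportion of the other rows is at most $1/(24\cdot10^6d)$. Let $G_t$ be the set of draws in $I_t$ whose row is regular, and define the seminorms
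$$
\cE_t(h)=\left\|(Zh)|_{G_t}\right\|_\circ,\qquad\cN_t(h)=\cE_t(h)+\frac{\|h_{S^c}\|_1}{25\sqrt d}.
$$
By \eqref{norm}, they are nondecreasing in $t$. Let $\cF_t$ be the $\sigma$-field generated by the first $t$ blocks. The draws take finitely many values, so no question of measurability arises.

The \emph{interval} $(t,t+q]$ consists of the blocks $t+1,\ldots,t+q$. Put $\rho_q=\max(1,\ell/q)$. We say that this interval is \emph{good for} $w\in\R^m$ if there is $w^+\in\R^m$ such that
\begin{equation}
\label{good}
	\|w^+\|\leq0.03\|w\|\qquad\text{and}\qquad|\langle w-w^+,Zh\rangle|\leq\rho_q\|w\|\,\cN_{t+q}(h)\quad\text{for all }h\in\R^p.
\end{equation}
Otherwise it is \emph{bad for} $w$.

\begin{lem}
\label{leminterval}
	If $w$ is $\cF_t$-measurable, then $(t,t+q]$ is bad for $w$ with probability at most $e^{-8q}$, conditionally on $\cF_t$.
\end{lem}

\begin{proof}
We may assume that $w$ is fixed and that $\|w\|=1$. Put $a_i=w_i$ if the row $i$ is regular and $|w_i|\leq100\sqrt d$, and $a_i=0$ otherwise. The second case concerns a proportion at most $2/(10^4d)$ of the rows. By the Cauchy--Schwarz inequality,
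$$
\|Z'(w-a)/m\|_\infty\leq0.015/\sqrt d .
$$
Let $I$ be the set of the $N=10^6qd$ draws of the interval, and let
$$
v=\frac1mZ'w-\frac1N\sum_{k\in I}a_{i_k}z_{i_k}' .
$$
We apply \eqref{bernstein} three times.

First, take $V_k=a_{i_k}(z_{i_k}')_S$, with $K=100\sqrt{ds}$, $\varsigma^2=s$ and $x=10q$. Adding the bias, we get
$$
\|v_S\|_2\leq(0.015+0.005+0.002)\sqrt{s/d}\leq0.03\sqrt c .
$$
Second, for each $j$ take $V_k=a_{i_k}Z_{i_kj}$, with $K=100\sqrt d$, $\varsigma=1$ and $x=10q+\ell\leq11q\rho_q$. This gives
$$
\|v\|_\infty\leq\left(0.015+0.005\sqrt{\rho_q}+0.003\rho_q\right)/\sqrt d\leq0.03\rho_q/\sqrt d .
$$
Third, take $V_k=a_{i_k}^2$, with $K=\varsigma^2=10^4d$ and $x=10q$. This gives
$$
\frac1N\sum_{k\in I}a_{i_k}^2\leq1+\sqrt{0.2}+0.2\leq2 .
$$
Since $p\leq e^\ell$, these bounds hold together except with probability $6e^{-10q}\leq e^{-8q}$.

Assume that they hold, and write
$$
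\langle w,Zh\rangle=\frac1N\sum_{k\in I}a_{i_k}z_{i_k}h+v'h .
$$
The vector $a|_I/N$ is supported on $G_{t+q}$. As $n_0/N=\ell/q$, its $\ell_2$-norm is at most $\rho_q\sqrt{2/n_0}$ and its $\ell_\infty$-norm is at most $\rho_q\gamma$. By \eqref{norm}, the first term on the right is at most $\rho_q\cE_{t+q}(h)$ in absolute value. For the second term, let $w^+=w(v)$ be given by Lemma~\ref{lemdual}. Then $\|w^+\|\leq0.03$ and
$$
|v'h-\langle w^+,Zh\rangle|\leq\frac43\|v\|_\infty\|h_{S^c}\|_1\leq\rho_q\frac{\|h_{S^c}\|_1}{25\sqrt d}.
$$
This proves \eqref{good}.
\end{proof}

For short intervals, this probability is much larger than $\eta$. The next lemma shows that bad intervals nevertheless waste few blocks.

\begin{lem}
\label{lembad}
	Fix $8\ell$ consecutive blocks and a sequence $(w_t)$ such that $w_t$ is $\cF_t$-measurable. Call $(t,t+q]$ bad if it is bad for $w_t$. With probability at least $1-e^{-4\ell}$, every family of disjoint bad intervals within these blocks covers fewer than $2\ell$ blocks.
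\end{lem}

\begin{proof}
Fix a family of disjoint intervals covering $Q$ blocks. The event that $(t,t+q]$ is bad belongs to $\cF_{t+q}$. By Lemma~\ref{leminterval} and successive conditioning, all the intervals of the family are bad with probability at most $e^{-8Q}$. There are at most $3^{8\ell}$ families, since each block starts an interval, continues one, or is not covered. Finally, $3^{8\ell}e^{-16\ell}\leq e^{-4\ell}$.
\end{proof}

We now iterate \eqref{good}. This is a golfing scheme. Discarding the batches that fail is an idea of \cite{Gro11}, and batches of two different sizes are used in \cite{CP11}. Here the sizes decrease geometrically, and the iteration takes place in $\R^m$.

\begin{lem}
\label{lemdirection}
	Let $t_1\in\{0,8\ell\}$ and let $w$ be $\cF_{t_1}$-measurable. With probability at least $1-e^{-4\ell}$,
	\begin{equation}
	\label{direction}
		|\langle w,Zh\rangle|\leq\|w\|\left(2\cN_{t_1+8\ell}(h)+e^{-3\ell}\|Zh\|\right)\qquad\text{for all }h\in\R^p.
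	\end{equation}
\end{lem}

\begin{proof}
Put $q_k=\lceil2^{-k}\ell\rceil$ for $0\leq k<\ell$. Then $\rho_{q_k}\leq2^k$ and $\sum_kq_k\leq3\ell$. We go through the blocks of $(t_1,t_1+8\ell]$, starting with $w^{(0)}=w$. When the current vector is $w^{(k)}$, we examine the next $q_k$ blocks. If they form a good interval for $w^{(k)}$, we pass to $w^{(k+1)}=(w^{(k)})^+$. If not, we discard them and keep $w^{(k)}$. We stop when $k=\ell$ or when too few blocks remain.

Apply Lemma~\ref{lembad}, with $w_t$ the current vector after block $t$. The discarded intervals cover fewer than $2\ell$ blocks and the others at most $3\ell$. So the blocks never run out, and we reach $k=\ell$. As $\|w^{(k)}\|\leq0.03^k\|w\|$, summing \eqref{good} gives
$$
|\langle w-w^{(\ell)},Zh\rangle|\leq\sum_{k<\ell}0.06^k\,\|w\|\,\cN_{t_1+8\ell}(h).
$$
It remains to note that $\|w^{(\ell)}\|\leq e^{-3\ell}\|w\|$.
\end{proof}

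\begin{lem}
\label{lemsets}
	With probability at least $1-4pe^{-4\ell}$, the following hold for all $16\ell\leq t\leq24\ell$ and all $h\in\R^p$:
	\begin{align}
		\|Zh\|&\leq54\sqrt d\,\cN_t(h),\label{crude}\\
		\|\beta^*+h\|_1-\|\beta^*\|_1&\geq\tfrac12\|h_{S^c}\|_1-3\sqrt d\,\cE_t(h),\label{penalty}\\
		F_t(\beta^*+h)-F_t(\beta^*)&\geq\tfrac15\cN_t(h)-26\sigma.\label{growth}
	\end{align}
	In particular, $\beta^*\in\cC_t$, and $\cN_t(\beta-\beta^*)\leq260\sigma$ for every $\beta\in\cC_t$.
\end{lem}

\begin{proof}
We apply Lemma~\ref{lemdirection} to the following directions:
\begin{itemize}
	\item the vectors of a basis, orthonormal for $\langle\cdot,\cdot\rangle$, of the span of the columns of $Z$ indexed by $S$;
	\item the vector $w(\mathrm{sign}(\beta^*))$ given by Lemma~\ref{lemdual};
	\item the vectors $w(z_{i_k}')$, for $k\in I_{24\ell}$.
\end{itemize}
For the directions that come from a draw in $I_{8\ell}$ we take $t_1=8\ell$. The others are independent of the first $8\ell$ blocks, so we can condition on them and take $t_1=0$. There are at most $s+1+n\leq3p$ directions. We also apply Lemma~\ref{lemtrunc}(ii) to $\xi$ and $I_{24\ell}$, with $r=\sigma$. All these events hold together with probability at least $1-4pe^{-4\ell}$, and the rest of the argument is deterministic. Fix $t$ and $h$, and write $\cE=\cE_t(h)$ and $\cN=\cN_t(h)$.

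The distance from $Zh$ to the span of the columns indexed by $S$ is at most $\|Zh_{S^c}\|\leq\|h_{S^c}\|_1\leq25\sqrt d\,\cN$. Using \eqref{direction} for the orthonormal basis, we get
$$
\|Zh\|\leq\sqrt s\left(2\cN+e^{-3\ell}\|Zh\|\right)+25\sqrt d\,\cN .
$$
By \eqref{range}, this implies \eqref{crude}. Since $54\sqrt d\,e^{-3\ell}\leq1$, the bound \eqref{direction} now gives $|\langle w,Zh\rangle|\leq3\|w\|\cN$ for each direction in the list. Let $v$ be $\mathrm{sign}(\beta^*)$ or one of the $z_{i_k}'$. Then $\|v\|_\infty\leq1$ and $\|w(v)\|\leq\sqrt{s/c}\leq\sqrt d$, so that
\begin{equation}
\label{onS}
	|v_S'h_S|\leq3\sqrt d\,\cN+\tfrac13\|h_{S^c}\|_1\leq3\sqrt d\,\cE+\tfrac12\|h_{S^c}\|_1 .
\end{equation}
As $\|\beta^*+h\|_1-\|\beta^*\|_1\geq\mathrm{sign}(\beta^*)'h+\|h_{S^c}\|_1$, this proves \eqref{penalty}.

We turn to \eqref{growth}. Let $O=I_t\setminus G_t$. By Lemma~\ref{lemtrunc}(ii), we have $|O|\leq6\ell$ and
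$$
\left\|\xi|_{G_t}\right\|_\circ\leq\sqrt{2/n_0}\,\sqrt{144\,n_0}\;\sigma\leq17\sigma,
\qquad\text{hence}\qquad
\left\|\xi|_{I_t}\right\|_\circ\leq\gamma\left\|\xi|_O\right\|_1+17\sigma .
$$
Let $a$ attain the maximum in \eqref{norm} for $(Zh)|_{G_t}$. Consider the vector equal to $-a/2$ on $G_t$ and to $\gamma\,\mathrm{sign}(\xi|_O)$ on $O$. Its squared $\ell_2$-norm is at most $1/(2n_0)+6\ell\gamma^2=0.56/n_0$, so it is admissible in \eqref{norm}. Therefore
$$
\left\|(\xi-Zh)|_{I_t}\right\|_\circ\geq\gamma\left\|\xi|_O\right\|_1-\gamma\left\|(Zh)|_O\right\|_1+\tfrac12\cE-8.5\sigma .
$$
Put $u=\|h_{S^c}\|_1/\sqrt d$. By \eqref{onS}, each entry of $(Zh)|_O$ is at most $\sqrt d\,(3\cE+1.5u)$ in absolute value. Since $6\ell\gamma\sqrt d=6\cdot10^{-4}$, we have $\gamma\|(Zh)|_O\|_1\leq0.002\,\cE+0.001\,u$. Adding \eqref{penalty} divided by $12\sqrt d$, we obtain
$$
F_t(\beta^*+h)-F_t(\beta^*)\geq\left(\tfrac12-\tfrac14-0.002\right)\cE+\left(\tfrac1{24}-0.001\right)u-25.5\sigma ,
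$$
which implies \eqref{growth}.

By \eqref{growth}, $\min F_t\geq F_t(\beta^*)-26\sigma$, that is, $\beta^*\in\cC_t$. Finally, any $\beta\in\cC_t$ satisfies $F_t(\beta)\leq F_t(\beta^*)+26\sigma$, so $\cN_t(\beta-\beta^*)\leq260\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmmain}]
Put $\nu=260\sigma$. Let $b_t$ be the value of $b$ in Definition~\ref{dfnpilot} after block $t$, and let $w_t=Z(b_t-\beta^*)$. This vector is $\cF_t$-measurable. We work on the event of Lemma~\ref{lemsets}, and on the event of Lemma~\ref{lembad} for $(w_t)$ and the blocks of $(16\ell,24\ell]$. By \eqref{crude}, $\|w_{16\ell}\|\leq54\sqrt d\,\nu$.

The times at which $b$ is updated cut $(16\ell,24\ell]$ into intervals, which we call \emph{epochs}. Each epoch ends with an update, except possibly the last one. Consider an epoch starting at $t$, put $r=\|w_t\|$, and let $q\geq1$ be at most its length. Let $\tilde b$ be the point computed at time $t+q$, and put
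$$
\tilde r=\|Z(\tilde b-\beta^*)\|,\qquad\delta=\|Z(\tilde b-b_t)\|.
$$
An update takes place at time $t+q$ if and only if $\delta\geq5\nu\rho_q$. As $Z\tilde b$ is the projection of $Zb_t$ on the convex set $Z\cC_{t+q}$, which contains $Z\beta^*$, we have
\begin{equation}
\label{projection}
	\tilde r^2\leq\langle w_t,Z(\tilde b-\beta^*)\rangle,\qquad\tilde r^2+\delta^2\leq r^2 .
\end{equation}
In particular, the sequence $\|w_t\|$ is nonincreasing. If $(t,t+q]$ is good, then \eqref{good}, \eqref{projection} and $\cN_{t+q}(\tilde b-\beta^*)\leq\nu$ give $\tilde r^2\leq0.03r^2+\rho_q\nu r$. Thus
\begin{equation}
\label{halving}
	(t,t+q]\text{ is good and }r\geq5\nu\rho_q\quad\Longrightarrow\quad\tilde r\leq r/2\ \text{ and }\ \delta\geq r-\tilde r\geq r/2 .
\end{equation}

Suppose that \eqref{res1} fails, so that $\|w_t\|>10\nu$ at all times. Put $q(r)=\lceil10\nu\ell/r\rceil$. We draw two consequences from \eqref{halving}.
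\begin{itemize}
	\item[(a)] If $(t,t+q]$ is good and ends with an update, the error is at least halved. Indeed, in this case $r\geq\delta\geq5\nu\rho_q$.
	\item[(b)] If $(t,t+q]$ is good and $q\geq q(r)$, it ends with an update. Indeed, in this case $r\geq10\nu\rho_q$, so $\delta\geq5\nu\rho_q$.
\end{itemize}
By (a), the starting errors of the successive good epochs decrease by a factor at least $2$. They lie in $(10\nu,54\sqrt d\,\nu]$. By \eqref{range}, there are at most $1+\log_2(5.4\sqrt d)\leq\ell$ good epochs, and the corresponding numbers $q(r)$ sum to at most $2\ell+\ell$.

By (b), if a good epoch has length $D>q(r)$, its first $D-1$ blocks form a bad interval. So in each good epoch, at most $q(r)$ blocks are left uncovered by such a bad interval. Every other epoch is itself a bad interval. We have thus found disjoint bad intervals covering at least $8\ell-3\ell$ blocks. This contradicts Lemma~\ref{lembad} and proves \eqref{res1}.

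Condition now on the first $24\ell$ blocks. When \eqref{res1} holds, $\|y-Z\check\beta\|\leq2601\sigma$. We apply Lemma~\ref{lemtrunc}(i) to the remaining draws, whose number is at least $n/2$. Since $y$ is a competitor in the definition of $\hat y$, we get
$$
\left\|Z'(\hat y-y)/m\right\|_\infty\leq2\left\|\hat u-Z'y/m\right\|_\infty\leq24\cdot2601\,\sigma\sqrt{2\ell/n}\leq\lambda/4 .
$$
This is \eqref{res2}, and \eqref{res3} follows from Lemma~\ref{lemoracle} with $f=y$. The total probability of failure is at most $(4p+1+2p)e^{-4\ell}\leq\eta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{corgauss}]
The standard Gaussian tail bounds give $\|\varepsilon\|\leq2\sigma$ and $\|Z'\varepsilon/m\|_\infty\leq L\sigma\sqrt{2\ell/m}\leq\lambda/4$, except with probability $e^{-m/2}+2pe^{-\ell}$. This is at most $\eta$, since $m\geq n\geq2\ell$. Conditionally on such a vector $\varepsilon$, Theorem~\ref{thmmain} applies with $2\sigma$ in place of $\sigma$. Then \eqref{res2} gives $\|Z'(\hat y-Z\beta^*)/m\|_\infty\leq\lambda/2$, which is \eqref{conf}. The other two bounds follow from Lemma~\ref{lemoracle} with $f=Z\beta^*$.
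\end{proof}

\begin{proof}[Proof of Corollary \ref{corbp}]
We work on the event of Lemma~\ref{lemsets}. Let $h$ satisfy $Xh=0$ and $\|\beta^*+h\|_1\leq\|\beta^*\|_1$. Then $\cE_t(h)=0$, and \eqref{penalty} gives $h_{S^c}=0$. Hence $\cN_t(h)=0$, and $Zh=0$ by \eqref{crude}. Assumption $H(S,c)$ then gives $h_S=0$.
\end{proof}

\subsection{Proofs of Theorems \ref{thmlower} and \ref{thmfast}}

\begin{proof}[Proof of Theorem \ref{thmlower}]
Let $Z$ consist of $D$ copies of the $p\times p$ Walsh--Hadamard matrix multiplied by $L$, together with $(L^2-1)Dp$ null rows. Then $m=L^2Dp$ and $Z'Z=m\mathbf{I}_p$. Choose $D$ so that $m\geq p^2/\eta$. The probability that $n\leq p$ independent draws contain a repetition is then at most $\eta$. We may therefore assume that the rows are drawn independently, and that the estimator fails with probability at most $2\eta$.

Index the rows of the Walsh--Hadamard matrix by $(a,b)\in\mathbb{F}_2^{\log_2s}\times\mathbb{F}_2^{\log_2(p/s)}$. The non-null rows of $Z$ with a given value of $a$ form a \emph{cell}. Put $k=L^2s\geq2$. There are $s$ cells, each of probability $1/k$. In what follows, $A$ is so large that the distinct label vectors under consideration are more than $2\delta$ apart. All of them vanish on the null rows.

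First let $y$ be equal to $\pm A$ on each cell, with independent uniform signs. A function of $a$ is a combination of $s$ columns, so $y$ is admissible. When some cell contains no draw, the estimator fails with conditional probability at least $1/2$. The number $W$ of empty cells therefore satisfies $\mathbb{P}(W>0)\leq4\eta\leq1/2$. Since $1-2/k\leq(1-1/k)^2$, we have $\E W^2\leq\E W+(\E W)^2$, and so $\mathbb{P}(W>0)\geq\E W/(1+\E W)$. It follows that
$$
8\eta\geq\E W=s(1-1/k)^n\geq s\,e^{-2n/k}.
$$

Next let $y$ be equal to $A(-1)^{u\cdot b}$ on the cell $a=0$ and to zero elsewhere, with $u$ uniform among its $p/s$ values. This is again a combination of $s$ columns. If $N$ draws fall in this cell, the observed labels take at most $2^N$ values, so the conditional probability of success is at most $2^Ns/p$. As $\E2^N=(1+1/k)^n\leq e^{2n/k}$, we get
$$
\frac12\leq\frac sp\,e^{2n/k}.
$$
Together, the two displays give $e^{4n/k}\geq p/(16\eta)$.
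\end{proof}

\begin{proof}[Proof of Theorem \ref{thmfast}]
Let $S$ be the union of the support of $\beta^*$ and of $\{j:|\theta_j|>\sigma/\sqrt s\}$. By Bessel's inequality, $|S|\leq2s$. The vector $\xi=y-Z\theta_S$ satisfies $\|\xi\|\leq\|y-Z\beta^*\|\leq\sigma$. Note also that $L\geq1$.

\medskip
\noindent{\it The reference sample.} Let $X_S$ be the submatrix of $X_1$ with columns in $S$. The matrix Chernoff inequality \cite[Theorem~1.1]{Tro12} shows that, for $0<\epsilon<1$, the operator norm of $X_S'X_S/n_1-\mathbf{I}$ exceeds $\epsilon$ with probability at most $2|S|\exp(-n_1\epsilon^2/(3L^2|S|))$. We take $\epsilon=0.05$, for which this probability is at most $2pe^{-16\ell}$. By Lemma~\ref{lemtrunc}(ii), the values of $\xi$ on the reference sample can be written $\xi^{(1)}+\xi^{(2)}$, with $\|\xi^{(1)}\|_2\leq\sigma\sqrt{6n_1}$ and $\|\xi^{(2)}\|_0\leq6\ell$. Both properties hold except with probability $\eta/2$, and we fix a reference sample that has them.

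Let $b$ be any vector supported on $S$. Put $h=\theta_S-b$ and $g=X_1h+\xi^{(1)}$, so that $Y_1-X_1b=g+\xi^{(2)}$. Let $v$ and $\hat r$ be computed from $b$ as in Step~1. Let $P$ be the set of the $6\ell$ entries set to zero, and let $O$ be a set of size $6\ell$ containing the support of $\xi^{(2)}$. Then
$$
v-g=(g+\xi^{(2)})_{O\setminus P}-g_{O\cup P}.
$$
The sets $O\setminus P$ and $P\setminus O$ have the same size, and $P$ holds the largest entries. Hence $\|(g+\xi^{(2)})_{O\setminus P}\|_2\leq\|g_{P\setminus O}\|_2$, and $\|v-g\|_2\leq2\|g_{O\cup P}\|_2$. The entries of $X_1h$ are at most $L\sqrt{2s}\,\|h\|_2$ in modulus, so that
$$
\frac{\|v-X_1h\|_2}{\sqrt{n_1}}\leq2\sqrt{\frac{24L^2s\ell}{n_1}}\,\|h\|_2+3\sqrt6\,\sigma\leq0.05\|h\|_2+8\sigma .
$$
Combining this with the bound on $X_S'X_S/n_1-\mathbf{I}$, we obtain
\begin{equation}
\label{reference}
	\|y-Zb\|\leq\|h\|_2+\sigma\leq\hat r\leq2.2\|h\|_2+33\sigma,
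	\qquad
	\left\|(X_1'v/n_1)_S-h\right\|_2\leq\frac{\|h\|_2}8+9\sigma .
\end{equation}
These bounds hold simultaneously for all $b$ supported on $S$, so the reference sample can be reused.

\medskip
\noindent{\it One stage.} We say that stage $k$ \emph{succeeds} if $\|\tilde\theta-\theta\|_\infty\leq\tau_k$ in Step~2. In that case, the indices added to $T$ satisfy $|\theta_j|>\tau_k\geq\sigma/\sqrt s$, so they belong to $S$. The indices left outside $T$ satisfy $|\theta_j|\leq3\tau_k$.

Let $h_k$ and $\hat r_k$ be the values of $\theta_S-b$ and $\hat r$ in Step~1 of stage $k$. As long as the stages succeed, $b$ is supported on $T\subset S$, and \eqref{reference} gives
$$
\|h_{k+1}\|_2\leq\frac{\|h_k\|_2}8+9\sigma+a_k,
\qquad\text{where}\quad
a_k^2=\sum_{j\in S}|\theta_j|^2\,\mathbf{1}(|\theta_j|\leq3\tau_k).
$$

\medskip
\noindent{\it The number of draws.} The ratios $x_k=\|h_k\|_2/\tau_k$ satisfy
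$$
x_0\leq\sqrt{2s},\qquad x_{k+1}\leq\frac{x_k}4+\frac{18\sigma+2a_k}{\tau_k}.
$$
Summing geometric series, separately for each $j\in S$ in the second case, we find
$$
\sum_{k=0}^J\frac{\sigma^2}{\tau_k^2}\leq\frac{4s}3,\qquad\sum_{k=0}^J\frac{a_k^2}{\tau_k^2}\leq12|S|\leq24s .
$$
Let $k^*$ be the first stage that does not succeed, or $k^*=J$ if there is none. Minkowski's inequality gives
$$
\Big(\sum_{k\leq k^*}x_k^2\Big)^{1/2}\leq\frac43\left(\sqrt2+18\sqrt{4/3}+2\sqrt{24}\right)\sqrt s\leq43\sqrt s .
$$
By \eqref{reference}, it follows that $\sum_{k\leq k^*}\hat r_k^2/\tau_k^2\leq133^2s$. A stage uses new draws only if $\hat r_k>\tau_k$. Hence at most $133^2s$ of the stages $k\leq k^*$ use new draws, and together they ask for at most $145\cdot133^2L^2s\ell$ draws. If $C$ is large enough, the draws do not run out in these stages.

\medskip
\noindent{\it The probability of failure.} Consider a stage whose predecessors have all succeeded. We have $\theta-b=Z'(y-Zb)/m$ and $\|y-Zb\|\leq\hat r$. If $\hat r\leq\tau_k$, the stage succeeds by Bessel's inequality. Otherwise it uses new draws, which are independent and uniform conditionally on the past. By Lemma~\ref{lemtrunc}(i), it then fails with conditional probability at most $2pe^{-4\ell}$. The probability that some stage fails is therefore at most $133^2s\cdot2pe^{-4\ell}\leq\eta/2$.

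When all the stages succeed, $|T|\leq2s$. The error of $\hat\theta$ is at most $\tau_J=\sigma/\sqrt s$ on $T$, and at most $3\tau_J$ outside $T$. Finally, each stage needs one multiplication by $Z$, two by $Z'$, and $O(n+m)$ other operations.
\end{proof}

\end{document}
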